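# Optimal recovery of the index space in a multiple index density model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the index space of a density $\phi_d(x)g(B^Tx)$ from $n$ observations. Here $\phi_d$ is the standard normal density, $d$ is fixed, $B$ has $m$ columns with $1\le m<d$, and $g$ is bounded together with its derivatives up to an integer order $s\ge1$. The density is assumed to be at $L_2$ distance at least $\rho$ from all functions of this form with fewer indices. Put $\rho_n=(n^{-2}\log n)^{s/(4s+m)}$. If $\rho$ is below a small multiple of $\rho_n$, no estimator is asymptotically better, in the minimax sense, than a random guess. If $\rho$ lies between a large multiple of $\rho_n$ and a small constant, the minimax squared error is of exact order
$$\frac1{n\rho^2}+\frac1{n^2\rho^{4+(m-1)/s}}.$$
The second term dominates on part of this range if and only if $m\ge3$. A single estimator attains the rate and finds $m$, without knowledge of $m$, $s$ or $\rho$. For $s=2$ and $m\ge2$, we also show that the aggregate of Samarov and Tsybakov needs a signal stronger by a power of $n$ to find the dimension.

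*AMS subject classifications:* 62G05, 62G20, 62C20

*Key words and phrases:* Index space, non-Gaussian component analysis, minimax lower bounds, aggregation of estimators

## 1 Introduction

Densities that are normal in all but a few directions have been studied from two points of view. One may wish to estimate the density, or the span of the non-normal directions, called the *index space*. Samarov and Tsybakov (2005) treated the first problem. They selected one kernel estimator from a large collection and obtained the rate that is optimal for a known index space. Their procedure also returns a dimension and a subspace, and their Remark 3 leaves open how accurate these are.

The second problem is known as non-Gaussian component analysis. Blanchard et al. (2006) observed that integration by parts turns any test function into a vector of the index space. Diederichs et al. (2010, 2013) developed this idea. The later paper obtains root-$n$ accuracy, also for unknown dimension, provided that a given family of test functions represents the space well. Tan and Vershynin (2018) and Goyal and Shetty (2019) give algorithms under conditions on moments, and Nordhausen et al. (2017) test the dimension using fourth moments. In regression, root-$n$ estimators of index spaces of small dimension are due to Hristache et al. (2001) and Dalalyan, Juditsky and Spokoiny (2008). Lower bounds are known for testing a given direction (Comminges and Dalalyan (2013)) and for estimating a multiple index function at a point (Serdyukova (2026)). We are not aware of a result giving the optimal accuracy for the index space as a function of the signal strength when the density is only assumed to be smooth.

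The purpose of this paper is to find that accuracy. We measure the signal by the $L_2$ error $\rho$ caused by dropping one index. Section 2 gives the lower bounds. They exhibit a threshold for recovery, governed by the dimension $m$, and a nonparametric rate above the threshold, governed by $m-1$. Section 3 shows that both are sharp up to constants, and that adaptation to $m$, to $\rho$ and to the smoothness costs only a constant factor. The main step is to prove that one matrix bandwidth serves all directions of the index space at once. Section 4 returns to aggregation. There we show that the oracle inequality itself forces a selector to underestimate the dimension at signal strengths where the whole space can be recovered.

## 2 A lower bound theorem

Fix $d\ge2$. We observe independent vectors $X_1,\dots,X_n$ in $\mathbf R^d$ with density
$$p(x)=\phi_d(x)g(B^Tx),\tag{1}$$
where $B$ is a $d\times m$ matrix with orthonormal columns. Their span is denoted by $\mathcal M$. For a subspace $\mathcal A$, let $P_{\mathcal A}$ be the orthogonal projector on $\mathcal A$, and let $\mathcal L_{\mathcal A}$ be the space of square integrable functions of the form $\phi_d(x)q(P_{\mathcal A}x)$. We write $\|\cdot\|$ for the norm of $L_2(\mathbf R^d)$ and for operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $s\ge1$ be an integer and let $L>1$.

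**Assumption 1.** *The function $g$ and its partial derivatives up to order $s$ are continuous and bounded in absolute value by $L$.*

**Assumption 2.** *For every subspace $\mathcal A$ of dimension $m-1$ and every $f\in\mathcal L_{\mathcal A}$, we have $\|p-f\|\ge\rho>0$.*

For $s=2$, Assumption 1 is essentially Assumption 4 of Samarov and Tsybakov (2005). Assumption 2 makes $\mathcal M$ identifiable and implies $\rho\le\|p\|\le L$. Denote by $\mathcal P_m(\rho)$ the class of densities (1) satisfying both assumptions, and set
$$\ell(\mathcal A,\mathcal M)=\|P_{\mathcal A}-P_{\mathcal M}\|_F^2,\qquad R_n(\rho)=\inf_{\hat{\mathcal M}}\sup_{p\in\mathcal P_m(\rho)}\mathbf E_p\,\ell(\hat{\mathcal M},\mathcal M).$$
The infimum is over estimators whose values are $m$-dimensional subspaces. A uniformly random subspace has risk $2m(d-m)/d$. Define
$$\rho_n=\Big(\frac{\log n}{n^2}\Big)^{s/(4s+m)},\qquad \psi_n(\rho)=\frac1{n\rho^2}+\frac1{n^2\rho^{4+(m-1)/s}}.\tag{2}$$
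In Sections 2 and 3, constants are positive and depend only on $d,s,L$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

**Theorem 1** *Let $1\le m<d$. There are constants $\rho_0,c,c_0$ with the following properties.*

*(i) For all $n\ge1$ and $0<\rho\le\rho_0$, we have $R_n(\rho)\ge c\min\{1,\psi_n(\rho)\}$.*

*(ii) We have $\liminf_n R_n(c_0\rho_n)\ge2m(d-m)/d$. Moreover, any sequence of estimators $\hat m$ satisfies*
$$\liminf_n\Big[\mathbf P_{\phi_d}(\hat m\ne0)+\sup_{p\in\mathcal P_m(c_0\rho_n)}\mathbf P_p(\hat m\ne m)\Big]\ge1.$$

**Proof.** All the bounds come from one family of densities. Take a nonzero $C^\infty$ function $b$ supported in $[1/4,3/4]$, with $\int b=0$ and $|b|\le\phi_1(1)$. For $0\le j<k$ put $b_{k,j}(t)=b(kt-j)/\phi_1(t)$. This function is bounded by 1 and has mean zero under $\phi_1$. Let
$$a=C_0\rho,\qquad K=\lfloor c_1\rho^{-1/s}\rfloor,\qquad\rho_0=c_1^s,$$
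with $C_0,c_1$ chosen below. Given positive integers $k_1,\dots,k_m\le K$ and signs $\varepsilon_j$ indexed by $j=(j_1,\dots,j_m)$, define
$$g(z)=1+a\sum_j\varepsilon_j\prod_{i=1}^m b_{k_i,j_i}(z_i).\tag{3}$$
The summands are supported in different boxes of a partition of $[0,1]^m$.

We check Assumption 2. If $\dim\mathcal A=m-1$, there is a unit vector $v\in\mathcal M\cap\mathcal A^\perp$. For $f\in\mathcal L_{\mathcal A}$, the ratio $f/\phi_d$ is constant along lines parallel to $v$. On any chord $I$ of any box, $g-1$ vanishes on a fraction at least $1/(2\sqrt m)$ of $I$. This is clear for the unit cube and is preserved by affine maps. By the Cauchy–Schwarz inequality,
$$\inf_{t\in\mathbf R}\int_I(g-t)^2\ge\frac1{2\sqrt m}\int_I(g-1)^2.$$
Integrate over the chords parallel to $B^Tv$ and over a unit cube of $\mathcal M^\perp$ containing the origin. Since $\phi_d\ge c$ on the resulting set, $\|p-f\|\ge ca$. Thus Assumption 2 holds for a large $C_0$.

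The derivatives of $g-1$ of orders $0,\dots,s$ are bounded by $CaK^s\le CC_0c_1^s$. For a small $c_1$ we therefore have $a\le1/2$, and (3) defines a density in $\mathcal P_m(\rho)$ for every $B$.

Let $B_\theta$ have columns $e_1\cos\theta+e_{m+1}\sin\theta,e_2,\dots,e_m$, and let $\mathcal M_\theta$ be their span. Then $\ell(\mathcal M_\theta,\mathcal M_0)=2\sin^2\theta$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Le Cam's two-point bound (Tsybakov (2009), Chapter 2) as follows. Suppose that two mixtures of laws of the sample under densities of $\mathcal P_m(\rho)$, with index spaces $\mathcal M_0$ and $\mathcal M_\theta$ respectively, satisfy $H^2\le1/4$. If $0<\theta\le1$, then $R_n(\rho)\ge c\theta^2$.

*The first term of $\psi_n$.* Take $k_1=\dots=k_m=1$ and a fixed sign. The function $g$ is at least $1/2$ and has Lipschitz constant at most $Ca$. Hence the two laws of the sample satisfy $H^2\le Cna^2\theta^2$, and
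$$R_n(\rho)\ge c\min\{1,1/(n\rho^2)\}.$$

*The second term of $\psi_n$.* Put $T=K^{m-1}$, so that this term is of order $T/(n^2a^4)$. If $m=1$ or $na^2>T$, the preceding bound already gives (i). Assume therefore that $m\ge2$ and $na^2\le T$. Take $k_1=1$, $k_2=\dots=k_m=K$, and independent uniform signs.

Let $Z_i$ consist of the coordinates $2,\dots,m$ of $X_i$. It is standard normal for all $\theta$ and all signs, because $b_{1,0}$ has mean zero. Condition on $Z_1,\dots,Z_n$, and put $b_\theta(x)=b_{1,0}(x_1\cos\theta+x_{m+1}\sin\theta)$. The conditional likelihood ratio of the mixture to the normal law is a product over the $T$ cells of $[0,1]^{m-1}$. A cell containing $N$ of the $Z_i$ contributes
$$\Lambda_\theta=\frac12\prod_i\big(1+ar_ib_\theta(X_i)\big)+\frac12\prod_i\big(1-ar_ib_\theta(X_i)\big)=\sum_{|J|\text{ even}}\ \prod_{i\in J}ar_ib_\theta(X_i).$$
Here $i$ runs over the $N$ observations in the cell, and $r_i\in[-1,1]$ depends only on $Z_i$. The arithmetic–geometric mean inequality gives $\Lambda_\theta\ge(1-a^2)^{N/2}$.

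Let $\omega_\theta=\int b_0b_\theta\phi_d$. Then $|\omega_\theta|\le\omega_0\le1$ and $2(\omega_0-\omega_\theta)=\int(b_\theta-b_0)^2\phi_d\le C\theta^2$. Under the normal law, terms with different $J$ are conditionally orthogonal. Hence
$$\mathbf E_{\phi_d}[(\Lambda_\theta-\Lambda_0)^2\mid Z]\le2\sum_{k\ge2}\binom Nka^{2k}(\omega_0^k-\omega_\theta^k)\le C\theta^2a^4N(N-1)(1+a^2)^{N-2}.$$
Dividing by the lower bound on $\Lambda_\theta$, we bound the squared Hellinger distance for this cell by
$$C\theta^2a^4N(N-1)(1+2a^2)^{N-2}.\tag{4}$$
The count $N$ is binomial with parameters $n$ and $q\le1/T$. Therefore
$$\mathbf E\,N(N-1)(1+2a^2)^{N-2}=n(n-1)q^2(1+2a^2q)^{n-2}\le e^2n^2/T^2.$$
Since $H^2$ is subadditive over products, summing (4) over the cells gives $H^2\le C\theta^2n^2a^4/T$ for the two mixtures. Taking $\theta^2=c\min\{1,T/(n^2a^4)\}$ proves (i).

*Proof of (ii).* Take $\rho=c_0\rho_n$, $k_1=\dots=k_m=K$, and independent uniform signs. We have $n^2a^4K^{-m}\le Cc_0^{4+m/s}\log n$ and $\log K\sim2(4s+m)^{-1}\log n$. Choose $c_0$ so that, for large $n$,
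$$n^2a^4K^{-m}\le\tfrac16\log K.\tag{5}$$
Let $\theta_l=lK^{-1/3}$ for $1\le l\le\lfloor K^{1/6}\rfloor$. Let $Y_l$ be the likelihood ratio, relative to $\phi_d^{\otimes n}$, of the mixture with matrix $B_{\theta_l}$. For independent sign vectors $\varepsilon,\varepsilon'$,
$$\mathbf E_{\phi_d}Y_lY_{l'}=\mathbf E(1+a^2\varepsilon^TG\varepsilon')^n\le\mathbf E\exp(na^2\varepsilon^TG\varepsilon').$$
Here $G_{jj'}$ is the inner product in $L_2(\phi_d)$ of the $j$th product in (3), evaluated at $B_{\theta_l}^Tx$, and the $j'$th, evaluated at $B_{\theta_{l'}}^Tx$.

If $l=l'$, then $G$ is diagonal with $K^m$ entries in $[0,K^{-m}]$. By (5) and $\cosh t\le e^{t^2/2}$, we get $\mathbf E_{\phi_d}Y_l^2\le K^{1/12}$.

If $l\ne l'$, then $G_{jj'}=0$ unless the last $m-1$ coordinates of $j$ and $j'$ agree. The remaining $K^{m+1}$ entries are bounded in absolute value by $K^{-m-1}/|\sin(\theta_l-\theta_{l'})|$. Thus $\|G\|_F^2\le CK^{-m-1/3}$. The same bound on $\cosh$ allows us to replace the signs by standard normal variables, and so
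$$\mathbf E_{\phi_d}Y_lY_{l'}\le\det(I-n^2a^4G^TG)^{-1/2}\le(1-n^2a^4\|G\|_F^2)^{-1/2}=1+o(1),$$
uniformly in $l\ne l'$.

The average of the $Y_l$ therefore has second moment $1+o(1)$. The corresponding mixture is at total variation distance $o(1)$ from $\phi_d^{\otimes n}$, which proves the assertion on $\hat m$. Since $\max_l\theta_l\to0$, it also shows that the maximal risk of any $\hat{\mathcal M}$ is at least $\mathbf E_{\phi_d}\ell(\hat{\mathcal M},\mathcal M_0)-o(1)$. The same holds with any $m$-dimensional coordinate subspace in place of $\mathcal M_0$. The projectors on these subspaces average to $(m/d)I$, so the losses average to $2m-2m^2/d$. ∎

**Remark 1.** The densities responsible for the second term vary slowly along the direction to be estimated and oscillate along the other $m-1$ directions. The problem then resembles the estimation of a singular vector of a long rectangular matrix, for which Cai and Zhang (2018) found a two-term rate of the same shape. Random signs are a standard tool of minimax testing (Ingster and Suslina (2003)). Gaining a logarithm by mixing over nearly independent alternatives is familiar from multichannel detection (Ingster and Lepski (2003)).

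## 3 An adaptive estimator attaining the bound

We estimate a smoothed matrix of products of gradients by a U-statistic, in the tradition of Bickel and Ritov (1988) and Samarov (1993). The range of this matrix lies in $\mathcal M$ for every amount of smoothing, by the identity used in Blanchard et al. (2006). As in Hristache et al. (2001), the smoothing is anisotropic and depends on the data.

We first recall some facts on Hermite expansions (see Janson (1997), Chapter 4). Let $\eta_\alpha$ be the orthonormal Hermite functions on $\mathbf R^d$, with $\eta_0$ proportional to $\phi_d$. The span of those with $|\alpha|=j$ is identified with the symmetric tensors of order $j$, isometrically and compatibly with rotations. Thus $f\in L_2$ is a sequence $(f_j)_{j\ge0}$ of tensors. The operator $D_u=u^T(\nabla+x)$ acts by $(D_uf)_{j-1}=\sqrt{2j}\,f_j(u,\cdot)$.

We write $\preceq$ for the order of symmetric matrices. For $0\preceq S\preceq I$, let $M_S$ act on $f_j$ as $S^{\otimes j}$. If $S=P_{\mathcal A}$, this is the orthogonal projector on $\mathcal L_{\mathcal A}$. If $S$ has eigenvalues $t_i<1$, Mehler's formula gives the kernel of $M_S$ in an eigenbasis:
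$$M_S(x,y)=\prod_{i=1}^d\frac1{\sqrt{\pi(1-t_i^2)}}\exp\Big(-\frac{r_i(x_i+y_i)^2}4-\frac{(x_i-y_i)^2}{4r_i}\Big),\qquad r_i=\frac{1-t_i}{1+t_i}.\tag{6}$$
For such $S$ put
$$\Sigma_S=(I-S)^{-1},\qquad|u|_S^2=u^T\Sigma_Su,\qquad V_S=(\det\Sigma_S)^{1/2}.$$
The matrix $\Sigma_S^{-1/2}$ plays the role of a bandwidth.

Define a number $\Psi(S)$ and a positive semidefinite matrix $\Gamma_S$ by
$$\Psi(S)=\langle p,M_Sp\rangle,\qquad u^T\Gamma_Sv=\langle D_up,M_SD_vp\rangle.\tag{7}$$
Since $D_up(x)=\phi_d(x)u^TB\nabla g(B^Tx)$, we have $\|\Gamma_S\|\le C$ and $\Gamma_Su=0$ for all $u\in\mathcal M^\perp$. Tensor powers preserve the order of positive semidefinite matrices, so $\Psi(S)$ and $\Gamma_S$ are nondecreasing in $S$. Termwise differentiation gives
$$\frac d{dt}\Psi(S+tvv^T)=\frac12v^T\Gamma_{S+tvv^T}\,v.\tag{8}$$
If $\|S\|,\|S'\|\le1-\delta$, then $\|S^{\otimes j}-S'^{\otimes j}\|\le j(1-\delta)^{j-1}\|S-S'\|$. Consequently
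$$\|\Gamma_S-\Gamma_{S'}\|\le C\delta^{-1}\|S-S'\|.\tag{9}$$

Integration by parts shows that $\Gamma_S=\mathbf EH_S(X_1,X_2)$, where
$$H_S(x,y)=(x-\nabla_x)(y-\nabla_y)^TM_S(x,y).$$
Let $n\ge4$ and divide the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\hat\Gamma_S$ and $\hat\Gamma'_S$ be the averages of $H_S(X_i,X_j)$ over ordered pairs $i\ne j$ in the first and in the second part. Both are symmetric and unbiased.

We shall use the inequality of Giné, Latała and Zinn (2000), in the form given by Houdré and Reynaud-Bouret (2003). Let $f$ be a bounded symmetric kernel with $\mathbf Ef(x,X_1)=0$ for all $x$, and let $\|f\|_{op}$ be its operator norm on $L_2(p)$. For $t>0$ and an absolute constant $C$, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i<j\le N}f(X_i,X_j)\Big|\le C\Big(N\sqrt{t\,\mathbf Ef^2}+N\|f\|_{op}\,t+\sqrt{N\sup_x\mathbf Ef^2(x,X_1)}\;t^{3/2}+\|f\|_\infty t^2\Big).$$
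Suppose now that a symmetric kernel satisfies $|f|\le CV$ and $\sup_x\mathbf E|f(x,X_1)|\le C$, where $1\le V\le n^2/\log^3n$. Its degenerate Hoeffding component $f^\circ$ satisfies bounds of the same form, and $\|f^\circ\|_{op}\le C$ by Schur's test. So for $N\asymp n$ and any $\nu>0$, with probability at least $1-n^{-\nu}$,
$$\frac1{N^2}\Big|\sum_{i\ne j}f^\circ(X_i,X_j)\Big|\le C_\nu\frac{\sqrt{V\log n}+\log n}n.\tag{10}$$

**Proposition 1** *Let Assumption 1 hold and let $V_S\le n^2/\log^3n$. For all $u,v\in\mathbf R^d$,*
$$\operatorname{Var}(u^T\hat\Gamma_Sv)\le\frac Cn\big(|u|_S^2\,v^T\Gamma_Sv+|v|_S^2\,u^T\Gamma_Su\big)+\frac{CV_S}{n^2}|u|_S^2|v|_S^2.\tag{11}$$
*For every $\nu>0$ there is $\kappa=\kappa(d,L,\nu)\ge1$ such that, with probability at least $1-n^{-\nu}$,*
$$\tfrac12\Gamma_S-\tau_S\Sigma_S\preceq\hat\Gamma_S\preceq\tfrac32\Gamma_S+\tau_S\Sigma_S,\qquad\tau_S=\kappa\,\frac{\sqrt{V_S\log n}+\log n}n.\tag{12}$$
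*The same statements hold for $\hat\Gamma'_S$.*

**Proof.** In (6) set $\xi_i=\sqrt{r_i}(x_i+y_i)$ and $\zeta_i=(x_i-y_i)/\sqrt{r_i}$. The exponent becomes $-(|\xi|^2+|\zeta|^2)/4$, and
$$\sqrt{r_i}(x_i-\partial_{x_i})=\tfrac12(\xi_i+r_i\zeta_i)-r_i\partial_{\xi_i}-\partial_{\zeta_i}.$$
The formula for $y_i$ is obtained by changing the sign of $\zeta_i$. Since $r_i\le1-t_i\le2r_i$ and $r_i\le1$, it follows that
$$|u^TH_S(x,y)v|\le C|u|_S|v|_S\,V_S\exp(-|x-y|_S^2/8).\tag{13}$$
For $|u|_S=|v|_S=1$, this kernel is thus bounded by $CV_S$, and the integral of its absolute value in either variable is at most $C$.

Let $f_{uv}(x)=\mathbf E\,u^TH_S(x,X_1)v$. For a Schwartz function $q$, positivity of $M_S$ gives
$$\langle q,f_{uv}\rangle^2=\langle D_uq,M_SD_vp\rangle^2\le\langle D_uq,M_SD_uq\rangle\,v^T\Gamma_Sv\le C|u|_S^2\|q\|^2\,v^T\Gamma_Sv.$$
The last step uses (13) and Young's inequality. As $p$ is bounded,
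$$\mathbf Ef_{uv}^2(X_1)\le C|u|_S^2\,v^T\Gamma_Sv,\qquad\|f_{uv}\|_\infty\le C|u|_S|v|_S.\tag{14}$$
The linear part of the Hoeffding decomposition of $u^T\hat\Gamma_Sv$ is the centred empirical mean of $f_{uv}+f_{vu}$. Hence (13) and (14) imply (11).

Choose a basis $w_1,\dots,w_d$ that is orthonormal for $\Sigma_S$ and orthogonal for $\Gamma_S$, and put $\gamma_i=w_i^T\Gamma_Sw_i$. Apply Bernstein's inequality to the linear parts and (10) to the degenerate parts. With probability at least $1-n^{-\nu}$, for all $i,j$,
$$|w_i^T(\hat\Gamma_S-\Gamma_S)w_j|\le C_\nu\Big((\sqrt{\gamma_i}+\sqrt{\gamma_j})\sqrt{\frac{\log n}n}+\frac{\sqrt{V_S\log n}+\log n}n\Big).$$
For $u=\sum u_iw_i$, multiply by $|u_iu_j|$ and sum, using
$$C_\nu|u_iu_j|\sqrt{\frac{\gamma_i\log n}n}\le\frac{\gamma_iu_i^2}{4d}+dC_\nu^2u_j^2\frac{\log n}n.$$
This gives $|u^T(\hat\Gamma_S-\Gamma_S)u|\le\frac12u^T\Gamma_Su+\tau_S|u|_S^2$, which is (12). None of the constants involved depends on $s$. ∎

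We next show that a suitable $S$ exists. Its volume $V_S$ must be small, while $\Gamma_S$ must dominate a multiple of $\Sigma_S$ in every direction of $\mathcal M$. We obtain it by maximizing $\Psi$ with a bounded penalty on the volume. The idea of giving up little mass in order to balance all directions is borrowed from outlier removal (Dunagan and Vempala (2004)).

**Proposition 2** *Let $p\in\mathcal P_m(\rho)$ and $K=C_2\rho^{-1/s}$, where $C_2$ is a large enough constant. There is a matrix $S_*$ with $\frac12P_{\mathcal M}\preceq S_*\preceq(1-K^{-2})P_{\mathcal M}$ such that*
$$v^T\Gamma_{S_*}v\ge\max\{\lambda|v|_{S_*}^2,\ \mu|v|^2\}\quad\text{for all }v\in\mathcal M.$$
*Here, with $V=V_{S_*}\le K^m$ and $y=V/K^{m-1}$, the numbers $\lambda,\mu$ satisfy*
$$\lambda=c\rho^2\Big(\sqrt{V/K^m}+\min\{y^{1/2},y^{-1/2}\}\Big),\tag{15}$$
$$\mu\ge\frac{\rho^2}8,\qquad\frac V{\lambda\mu}\le\frac{CK^{m-1}}{\rho^4}.\tag{16}$$

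**Proof.** By Assumption 1,
$$\sum_jj(j-1)\cdots(j-s+1)\|p_j\|^2=2^{-s}\sum_{i_1,\dots,i_s}\|D_{e_{i_1}}\cdots D_{e_{i_s}}p\|^2\le C.$$
Choose $C_2$ so that $K^2\ge2s$ and $\sum_{j>K^2}\|p_j\|^2\le\rho^2/2$. Put $S_0=(1-K^{-2})P_{\mathcal M}$.

Suppose that $0\preceq S\preceq S_0$ and $\operatorname{rank}S<m$. Then $S\preceq(1-K^{-2})P_{\mathcal A}$ for some $\mathcal A$ of dimension $m-1$. Assumption 2 says that the nonnegative numbers $\|p_j\|^2-\|P_{\mathcal A}^{\otimes j}p_j\|^2$ sum to at least $\rho^2$. Since $(1-K^{-2})^j\ge1/4$ for $j\le K^2$,
$$\Psi(S_0)-\Psi(S)\ge\sum_j(1-K^{-2})^j\big(\|p_j\|^2-\|P_{\mathcal A}^{\otimes j}p_j\|^2\big)\ge\frac{\rho^2}8.\tag{17}$$

For $1\le V\le K^m$ and $y=V/K^{m-1}$ define
$$F(V)=\sqrt{V/K^m}+\frac{\sqrt y}{1+\sqrt y}.$$
Then $0\le F\le2$ and
$$VF'(V)\ge\tfrac18\Big(\sqrt{V/K^m}+\min\{y^{1/2},y^{-1/2}\}\Big).$$
Let $S$ maximize $\Psi(S)-\rho^2F(V_S)/32$ on the compact set $0\preceq S\preceq S_0$. Comparison with $S_0$ gives $\Psi(S)\ge\Psi(S_0)-\rho^2/16$. By (17), $S$ has rank $m$.

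Take a unit vector $v\in\mathcal M$, and let $t_v\in(0,1]$ be the largest $t$ with $S-tvv^T\succeq0$. The matrix $S-t_vvv^T$ has rank less than $m$. By (17), (8) and the monotonicity of $\Gamma$,
$$\frac{\rho^2}{16}\le\Psi(S)-\Psi(S-t_vvv^T)\le\frac12v^T\Gamma_Sv.$$
Also, $S-tvv^T$ is feasible for small $t>0$, and the derivative of $V_{S-tvv^T}$ at $t=0$ is $-V_S|v|_S^2/2$. Optimality of $S$ therefore gives
$$v^T\Gamma_Sv\ge\frac{\rho^2}{32}V_SF'(V_S)\,|v|_S^2.$$

Obtain $S_*$ by raising to $1/2$ those eigenvalues of $S$ on $\mathcal M$ that are smaller than $1/2$. Then $S\preceq S_*\preceq S_0$, $\Sigma_{S_*}\preceq2\Sigma_S$ and $V_S\le V_{S_*}\le2^{m/2}V_S$. Hence $v^T\Gamma_{S_*}v\ge\max\{\lambda|v|_{S_*}^2,\rho^2/8\}$, with $\lambda$ as in (15).

The $m$ eigenvalues of $\Sigma_{S_*}$ on $\mathcal M$ are at most $K^2$ and have product $V^2$. Each is therefore at least $y^2$, and we may take $\mu=\max\{\rho^2/8,\lambda y^2\}$. If $y\le1$, then $\lambda\mu\ge c\rho^4\sqrt y\ge c\rho^4y$. If $y>1$, then $\lambda\mu\ge\lambda^2y^2\ge c\rho^4y$. Since $V=yK^{m-1}$, this proves (16). ∎

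We now construct the estimator. For $k=1,\dots,d$, consider the symmetric matrices $S$ of rank $k$ with nonzero eigenvalues in $[1/2,1)$ and $V_S\le n^2/\log^3n$. Choose in this set an $n^{-10}$-net for the operator norm, and let $Q$ be the union of the $d$ nets. We can ensure that $\operatorname{Card}(Q)\le n^{\nu_0}$ with $\nu_0=\nu_0(d)$. Define $\tau_S$ by (12) with $\nu=\nu_0+2$.

For $S\in Q$ compute, from the first part of the sample,
$$\hat\lambda_S=\max\{t\ge0:\ \hat\Gamma_S\succeq t(2\Sigma_S-3I)\},\qquad\hat\mu_S=\min_{v\in\operatorname{range}S,\ |v|=1}v^T\hat\Gamma_Sv,$$
with $\hat\lambda_S=0$ if the set is empty. Call $S$ *accepted* if $\hat\lambda_S\ge16\tau_S$. Let $\hat m$ be the largest rank of an accepted matrix. Among the accepted matrices of rank $\hat m$, let $\hat S$ minimize
$$J_S=\frac1{\hat\mu_S}\Big(\frac1n+\frac{V_S}{n^2\hat\lambda_S}\Big).\tag{18}$$
Finally, use the second part of the sample to define
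$$\hat{\mathcal M}=\hat\Gamma'_{\hat S}(\operatorname{range}\hat S).$$
If no matrix is accepted, put $\hat m=0$ and $\hat{\mathcal M}=\{0\}$. The procedure depends on $d$ and $L$, but not on $m$, $s$ or $\rho$.

**Theorem 2** *Let $1\le m\le d$. There are constants $C_1,C,n_0$ such that, for $n\ge n_0$, $\rho\ge C_1\rho_n$ and $p\in\mathcal P_m(\rho)$,*
$$\mathbf P(\hat m=\dim\hat{\mathcal M}=m)\ge1-\frac1n,\qquad\mathbf E\,\ell(\hat{\mathcal M},\mathcal M)\le C\psi_n(\rho).$$
*Under Assumption 1 alone, including the case $p=\phi_d$ and $m=0$, we have $\mathbf P(\hat m>m)\le1/n$.*

**Proof.** Let $\Omega$ and $\Omega'$ be the events that (12) holds for all $S\in Q$, for $\hat\Gamma_S$ and for $\hat\Gamma'_S$ respectively. Each fails with probability at most $n^{-2}$. We argue on $\Omega$.

*Properties of accepted matrices.* Let $S$ be accepted and let $v\in\operatorname{range}S$. Then $|v|_S^2\ge2|v|^2$, so
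$$v^T\hat\Gamma_Sv\ge\tfrac12\hat\lambda_S|v|_S^2\ge8\tau_S|v|_S^2.$$
The upper bound in (12) now gives $v^T\Gamma_Sv\ge\frac12v^T\hat\Gamma_Sv$. Thus
$$v^T\Gamma_Sv\ge\tfrac14\hat\lambda_S|v|_S^2\ge4\tau_S|v|_S^2,\qquad v^T\Gamma_Sv\ge\tfrac12\hat\mu_S|v|^2.\tag{19}$$
In particular, $\operatorname{rank}S\le\operatorname{rank}\Gamma_S\le m$. This proves the last assertion of the theorem.

For a unit vector $u\in\mathcal M^\perp$ we have $\Gamma_Su=0$, and so
$$\hat\lambda_S(2|u|_S^2-3)\le u^T\hat\Gamma_Su\le\tau_S|u|_S^2\le\hat\lambda_S|u|_S^2.$$
Therefore
$$|u|_S^2\le3.\tag{20}$$

*A good matrix is accepted.* Take $S_*,V,\lambda,\mu$ from Proposition 2. For $C_1\ge1$ and large $n$ we have $V\le K^m\le n^2/\log^3n$. So there is $S\in Q$ of rank $m$ with $\|S-S_*\|\le n^{-10}$. Both $\Sigma_S$ and $\Sigma_{S_*}$ have norm at most $n^4$. Together with (9), this gives for large $n$
$$\|\Sigma_S-\Sigma_{S_*}\|\le n^{-2},\qquad\|\Gamma_S-\Gamma_{S_*}\|\le n^{-2},\qquad V_S\le2V.\tag{21}$$

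We claim that $\lambda\ge96\tau_S$. By (15) and (2),
$$\lambda\ge c\,(\rho/\rho_n)^{2+m/(2s)}\frac{\sqrt{V\log n}}n,$$
which proves the claim if $V\ge\log n$ and $C_1$ is large. If $V<\log n$, then $K^{1-m}\le y\le\log n$, and (15) gives
$$\lambda\ge c\rho^2\min\{K^{-(m-1)/2},(\log n)^{-1/2}\}\ge cn^{-1+\delta}$$
for some $\delta=\delta(m,s)>0$, because $\rho\ge\rho_n$. In this case $\tau_S\le Cn^{-1}\log n$, and the claim follows for large $n$.

The matrices $\Gamma_{S_*}$ and $\Sigma_{S_*}-I$ vanish on $\mathcal M^\perp$. Hence $\Gamma_{S_*}\succeq\lambda(\Sigma_{S_*}-I)$ on all of $\mathbf R^d$. Since $\lambda\le C$, (21) yields $\Gamma_S\succeq\lambda(\Sigma_S-I)-\tau_SI$. By (12),
$$\hat\Gamma_S\succeq\frac\lambda2(\Sigma_S-I)-\frac32\tau_S\Sigma_S\succeq\frac\lambda6(2\Sigma_S-3I).$$
So $\hat\lambda_S\ge\lambda/6\ge16\tau_S$. The matrix $S$ is accepted, and $\hat m=m$.

A unit vector $v\in\operatorname{range}S$ equals $Sw$ with $|w|\le2$, so it is within $2n^{-10}$ of $\mathcal M$. By (12), (19) and (21), for large $n$,
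$$v^T\hat\Gamma_Sv\ge\tfrac14v^T\Gamma_Sv\ge\tfrac14\big(\mu|P_{\mathcal M}v|^2-n^{-2}\big)\ge\mu/8.$$
Thus $\hat\mu_S\ge\mu/8$, and (16) gives
$$J_{\hat S}\le J_S\le C\Big(\frac1{n\mu}+\frac V{n^2\lambda\mu}\Big)\le C\psi_n(\rho).\tag{22}$$

*The error of $\hat{\mathcal M}$.* Condition on the first part of the sample, and omit the subscript $\hat S$ on $\Gamma,\hat\Gamma',\hat\lambda,\hat\mu$. Let $u_1,\dots,u_{d-m}$ be an orthonormal basis of $\mathcal M^\perp$. Let $v_1,\dots,v_m$ be a basis of $\operatorname{range}\hat S$ that is orthonormal for $\Gamma$. Put
$$W=\sum_{i,j}(u_i^T\hat\Gamma'v_j)^2.$$
Each $u_i^T\hat\Gamma'v_j$ has conditional mean zero. By (19) and (20), $|v_j|_{\hat S}^2\le4/\hat\lambda$ and $|u_i|_{\hat S}^2\le3$. So (11) bounds the conditional expectation of $W$ by
$$C\Big(\frac1n+\frac{V_{\hat S}}{n^2\hat\lambda}\Big)=C\hat\mu J_{\hat S}.\tag{23}$$

Let $z=\hat\Gamma'v$ with $0\ne v\in\operatorname{range}\hat S$. On $\Omega'$, (12) and (19) give
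$$|z||v|\ge v^T\hat\Gamma'v\ge\tfrac14v^T\Gamma v,\qquad|v|^2\le2\,v^T\Gamma v/\hat\mu.$$
Hence $|z|^2\ge\hat\mu\,v^T\Gamma v/32>0$, and $\dim\hat{\mathcal M}=m$. On the other hand, $|P_{\mathcal M^\perp}z|^2\le W\,v^T\Gamma v$ by the Cauchy–Schwarz inequality. On $\Omega\cap\Omega'$ we conclude that
$$\ell(\hat{\mathcal M},\mathcal M)\le2m\sup_{0\ne z\in\hat{\mathcal M}}\frac{|P_{\mathcal M^\perp}z|^2}{|z|^2}\le\frac{64mW}{\hat\mu}.$$
Since $\ell\le d$ always, (22) and (23) give $\mathbf E\ell\le C\psi_n(\rho)+2dn^{-2}$. The last term is at most $C\psi_n(\rho)$ because $\rho\le L$. ∎

**Remark 2.** When $m$ is known, we may replace $\hat{\mathcal M}$ by a fixed $m$-dimensional subspace whenever its dimension is wrong. Theorems 1 and 2 then show that, for $m<d$ and large $n$,
$$R_n(\rho)\asymp\psi_n(\rho)\qquad\text{uniformly in }C_1\rho_n\le\rho\le\rho_0.$$
The two terms of $\psi_n$ are equal at $\rho=n^{-s/(2s+m-1)}$, which is of larger order than $\rho_n$ exactly when $m\ge3$. For $m\le2$, the parametric rate $1/(n\rho^2)$ therefore holds all the way down to the threshold. For every $m<d$, the risk falls from a constant to a negative power of $n$ as $\rho$ passes from $c_0\rho_n$ to $C_1\rho_n$.

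## 4 Application to aggregation of density estimators

Let $s=2$. Samarov and Tsybakov (2005) select one of the estimators
$$\hat p_{k,A}=\frac1{n_1}\sum_{i=1}^{n_1}\chi_{X_i},\qquad\chi_y(x)=\frac{\phi_d(x)}{\phi_k(A^Tx)}\,h_k^{-k}\,\mathcal K_k\Big(\frac{A^T(y-x)}{h_k}\Big).\tag{24}$$
Here $n_1\asymp n$, $1\le k\le d$ and $h_k\asymp n^{-1/(k+4)}$. For each $k$, the matrix $A$ runs over a nonempty deterministic set, of size polynomial in $n$, of $d\times k$ matrices with orthonormal columns. The kernel $\mathcal K_k$ is bounded and compactly supported, with integral 1 and vanishing first moments. Constants may now also depend on these choices.

For Lipschitz kernels, their inequality (45) bounds the risk of their selector by $1+o(1)$ times the smallest risk in the collection, plus $O(n^{-1}\log^3n)$. Its proof uses $g$ only through bounds of the kind in Assumption 1. In particular, uniformly under that assumption,
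$$\mathbf E\|\hat p_{\tilde k,\tilde A}-p\|^2\le C\min_{k,A}\mathbf E\|\hat p_{k,A}-p\|^2+o(n^{-4/(m+4)}).\tag{25}$$

**Theorem 3** *Let $s=2$ and $2\le m<d$. Let $(\tilde k,\tilde A)$ be any selector among the estimators (24) that satisfies (25) uniformly under Assumption 1. If $0<\rho=o(n^{-2/(m+4)})$, there is a sequence of densities in $\mathcal P_m(\rho)$ along which $\mathbf P(\tilde k<m)\to1$.*

**Proof.** Take $p$ from (3) with $k_1=\dots=k_m=1$, so that $|p-\phi_d|\le C_0\rho\,\phi_d$. Under $\phi_d$, the $L_2$ bias of $\hat p_{1,A}$ is $O(h_1^2)$ by Taylor's formula. Passing from $\phi_d$ to $p$ changes this bias by $O(\rho)$, by Young's inequality. The integrated variance is $O(1/(nh_1))$. Since $m\ge2$, (25) gives
$$\mathbf E\|\hat p_{\tilde k,\tilde A}-p\|^2\le C(n^{-4/5}+\rho^2)+o(n^{-4/(m+4)})=o(n^{-4/(m+4)}).\tag{26}$$

Now fix $k\ge m$ and $A$. Put $V=h_k^{-k}$, $\xi_i=\chi_{X_i}-\mathbf E\chi_{X_i}$ and $\beta=\mathbf E\hat p_{k,A}-p$. Then
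$$\|\hat p_{k,A}-p\|^2=\frac1{n_1^2}\sum_i\|\xi_i\|^2+\frac1{n_1^2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle+\frac2{n_1}\sum_i\langle\xi_i,\beta\rangle+\|\beta\|^2.$$
The kernel $f(x,y)=\langle\chi_x,\chi_y\rangle$ satisfies $|f|\le CV$ and $f(x,x)\ge cV$. It vanishes unless $|A^T(x-y)|\le Ch_k$. As $A^TX_1$ has a bounded density, $\sup_x\mathbf E|f(x,X_1)|\le C$. Thus $\|\xi_i\|^2\ge cV-C$, and the first term is at least $cV/n$ for large $n$. The second term is the degenerate statistic in (10), and that bound is $o(V/n)$.

Next, $|\langle\chi_y,\beta\rangle|\le C$, because $\int|\chi_y|$ and $\|\beta\|_\infty$ are bounded. Young's inequality and the bounded density of $A^TX_1$ give $\mathbf E\langle\chi_{X_1},\beta\rangle^2\le C\|\beta\|^2$. By Bernstein's inequality, the third term is at least $-\|\beta\|^2-C_\nu n^{-1}\log n$.

Each of the last two bounds fails with probability at most $n^{-\nu}$, where $\nu$ is arbitrary. A union bound shows that, with probability tending to 1,
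$$\|\hat p_{k,A}-p\|^2\ge cn^{-4/(k+4)}\ge cn^{-4/(m+4)}\qquad\text{for all }k\ge m\text{ and all }A.$$
Together with (26) and Markov's inequality, this gives $\mathbf P(\tilde k\ge m)\to0$. ∎

**Remark 3.** For $s=2$ and $2\le m<d$, consider the range
$$n^{-4/(m+8)}(\log n)^{2/(m+8)}\ll\rho\ll n^{-2/(m+4)},$$
whose endpoints differ by a power of $n$. Throughout it, Theorem 2 recovers both $m$ and $\mathcal M$ uniformly over $\mathcal P_m(\rho)$. Every selector satisfying (25) underestimates $m$ on part of the same class. This is a nonparametric counterpart of the conflict between identification and estimation described by Yang (2005).

**Remark 4.** All our results concern a fixed $d$ and a known normal factor. We have not determined the best constants $c_0$ and $C_1$, or the dependence of the risk on $d$. The net $Q$ has size polynomial in $n$, but its degree grows with $d$, and we make no claim of computational efficiency.
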